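\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\core}{core}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Prophet Inequalities Beyond $1/(k+1)$ for Online $k$-Bounded Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the online $k$-bounded auction problem, agents arrive one at a time, each with a weight function over bundles of at most $k$ items, drawn independently from a known distribution. The decision-maker irrevocably assigns disjoint bundles and competes with the expected offline optimum. For adversarial arrivals, the best known competitiveness is $1/(k+1)$. This value is optimal for static item prices and, when $k$ is a prime power, for every algorithm measured against the standard linear relaxation.

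We show that it is the true ratio only for $k=1$. There is an absolute constant $\delta>0$ such that, for every $k\ge2$, some online algorithm is $(1+\delta)/(k+1)$-competitive under any arrival order fixed in advance. For large $k$, this also improves the known guarantees in the prophet-secretary and IID models. For $k=2$ we obtain $0.336$, so the $4/11$ upper bound of Soto and Verdugo cannot be lowered to $1/3$. Our main tool is a compression theorem for set systems that resemble a projective plane. The constant $\delta$ is small, and we make no claim on running time.
\end{abstract}

\section{Introduction}

A seller of flight legs or hotel nights faces customers who need several resources at once, and must answer each of them before meeting the next. One accepted request may then rule out many later ones. The {\it $k$-bounded auction problem} isolates this difficulty: every agent has a random weight function over bundles of at most $k$ items, and each item can be sold once. In the prophet model, an online algorithm that knows the distributions is compared with the expected offline optimum.

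A competitiveness of $1/(k+1)$ has been obtained by approximate dynamic programming \cite{MRST}, by static item prices \cite{CCFPW}, and by contention resolution \cite{MMZ,MNV}. There are several reasons to suspect that it is optimal. For $k=1$ it is the tight classic prophet inequality. Correa et al.\ \cite{CCFPW} show that static item prices cannot do better. Ma, MacRury and Zhang \cite{MMZ} show that, for prime powers $k$, no algorithm does better against the linear relaxation in which supply constraints hold only in expectation. For $k=2$, Soto and Verdugo \cite{SV} lowered the upper bound against the prophet from $3/7$ to $4/11$, which is close to $1/3$. For large $k$, there is an upper bound of $O(\log(k)/k)$, which holds for IID agents \cite{MSV} and also for single-minded ones \cite{FPT}.

To our knowledge, $1/(k+1)$ has been surpassed only under additional assumptions, such as single-minded agents \cite{EFGT,MMG,MMZ}, $k$-partite bundles \cite{MMZ}, or random or IID arrivals \cite{MMZ,MSV}. All these guarantees for general $k$ are $(1+o(1))/k$. This is unavoidable for an analysis against the linear relaxation, whose integrality gap is $k-1+1/k$ when $k-1$ is a prime power \cite{CL}.

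\subsection{Our Results}

Our main result improves on $1/(k+1)$ by a factor that does not depend on $k$. Throughout, the arrival order is fixed in advance but need not be known to the algorithm, and running time is unrestricted.

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that, for every $k\ge2$, the $k$-bounded auction problem in the prophet model has a $(1+\delta)/(k+1)$-competitive algorithm.
\end{theorem}

Thus static item prices are not optimal, even asymptotically. For large $k$ the guarantee exceeds $1/(k-1)$, which even offline algorithms cannot always attain against the linear relaxation. Since our algorithms do not know the order, the theorem also applies to the prophet-secretary and IID models.

Small values of $k$ are handled by a separate argument, which gives explicit bounds.

\begin{theorem}\label{thm:fixed}
The following guarantees are achievable in the prophet model:
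\begin{enumerate}[itemsep=0pt,label=\normalfont(\alph*)]
\item For every $k\ge2$, a competitiveness of $1/(k+1-\eta_k)$, for an explicit $\eta_k>0$.\label{fixed-a}
\item For $k=2$, a competitiveness of $0.336$.\label{fixed-b}
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:fixed} in Section \ref{sec:fixed}. For large $k$, the obstacle is a family of bundles that almost all intersect although no item is overused, like the lines of a projective plane. We show that the members of any such family have short approximate descriptions.

\begin{theorem}\label{thm:compression}
For every $\gamma>0$ there are $\eps>0$ and $K_0$ such that the following holds for $K\ge K_0$. Let $f$ and $g$ be independent and identically distributed $K$-element subsets of a finite set, with
\[
\PP(u\in f)\le(1+\eps)/K\ \text{ for every }u,\qquad \PP(f\cap g\ne\emptyset)\ge1-\eps .
\]
Then there is a map $f\mapsto\core(f)\subseteq f$ that takes at most $K^{\gamma K}$ values and satisfies $\EE|f\setminus\core(f)|\le\gamma K$.
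\end{theorem}

Section \ref{sec:compression} explains why this helps an online algorithm and proves it. Section \ref{sec:large} proves Theorem \ref{thm:main}. We have not optimized $\delta$, which is very small, and the optimal ratio remains undetermined for every $k\ge2$. Table \ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Bundle size & Arrival model & Previous guarantee & This work & Upper bound\\
\hline
$k=2$ & Prophet & $1/3$ \cite{CCFPW,MRST} & $0.336$ & $4/11$ \cite{SV}\\
$k\ge2$ & Prophet & $1/(k+1)$ \cite{CCFPW,MRST} & $(1+\delta)/(k+1)$ & $O(\log(k)/k)$ \cite{MSV}\\
$k\to\infty$ & Prophet-secretary, IID & $(1+o(1))/k$ \cite{MMZ,MSV} & $(1+\delta)/(k+1)$ & $O(\log(k)/k)$ \cite{MSV}\\
\hline
\end{tabular}
\caption{Bounds for $k$-bounded auctions with general (not necessarily single-minded) agents.}\label{tab}
\end{table}

\section{Preliminaries}

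There are finitely many items and agents. The {\it type} $\theta_i$ of agent $i$ is a nonnegative weight function over the bundles of at most $k$ items. Types are independent, and their distributions are known. We assume finite supports; rounding weights down extends the results, with an arbitrarily small loss, to all distributions with finite means. An allocation gives disjoint bundles to some of the agents, and $\OPT$ is the maximum total weight of an allocation.

When an agent arrives, the algorithm sees her identity and type, and irrevocably gives her one available bundle or nothing. In the {\bf prophet model}, the order is arbitrary, but does not depend on the types or on the coins of the algorithm. In the {\bf prophet-secretary model} it is uniformly random, and in the {\bf IID model} all distributions coincide. An algorithm is $\alpha$-competitive if its expected weight is at least $\alpha\,\EE(\OPT)$ on every instance.

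By giving each agent $k$ private dummy items, we may assume that all assigned bundles have exactly $k$ items. An {\it option} is a triple $e=(i,\theta,S)$, which stands for giving bundle $S$ to agent $i$ when her type is $\theta$. Its weight is $w_e=\theta(S)$. In expressions such as $u\in e$ and $e\cap f$, we identify $e$ with the set $S\cup\{i\}$, which has $K=k+1$ elements. Hence two options are disjoint when they share neither an item nor an agent. We write $E_{i,\theta}$ for the set of options of agent $i$ with type $\theta$, and we order options by the arrival of their agents.

Let $M$ be the random set of options in the optimal allocation, with fixed tie-breaking. Let $x_e=\PP(e\in M)$, and discard the options with $x_e=0$. For every item or agent $u$ and every pair $(i,\theta)$,
\begin{equation}\label{eq:x}
\EE(\OPT)=\sum_e w_ex_e,\qquad \sum_{e\ni u}x_e\le1,\qquad \sum_{e\in E_{i,\theta}}x_e\le\PP(\theta_i=\theta).
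\end{equation}

Logarithms are natural. We write the relative entropy of two distributions $(a_s)$ and $(b_s)$ as $\sum_s\psi(a_s,b_s)$, where $\psi(a,b)=a\ln(a/b)-a+b\ge0$. Since $a\ln(a/b)\ge-b/2$, we have
\begin{equation}\label{eq:psi}
\psi(a,b)\ge(b/2-a)^+,\qquad\text{and also}\qquad \psi(a,b)\ge a(\ln K-1)\ \text{ if }a>Kb.
\end{equation}

\section{Guarantees for Fixed Bundle Size: Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

We use the exact selection algorithm of Ezra et al.\ \cite{EFGT}, in the form given in \cite{MMZ}. As in those papers, the gain comes from an overlap in the union bound. The new point is that such an overlap always exists when $x$ comes from the offline optimum.

Fix $\alpha\le1/k$. An agent $i$ of type $\theta$ proposes at most one option, choosing $e\in E_{i,\theta}$ with probability $x_e/\PP(\theta_i=\theta)$. The proposal becomes an {\it attempt} with probability
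\[
y_e=\alpha/\PP(\text{all items of $e$ are free when $i$ arrives}),
\]
and an attempt is accepted if its items are free. The number $y_e$ depends only on the order of the preceding agents, so the attempts of different agents are independent. If $y_e\le1$ for all $e$, each option is accepted with probability $\alpha x_e$, and the algorithm is $\alpha$-competitive.

We prove $y_e\le1$ by induction over the arrivals. Fix $e$; the sums below range over options earlier than $e$. An item $u$ is taken with probability $\alpha\ell_u$, where $\ell_u=\sum_{f\ni u}x_f\le1$ is its {\it load}. Choose two items $u,v$ of $e$, let $z=\ell_u+\ell_v-1$, and let $b$ be the probability that both are taken. All items of $e$ are free with probability at least $1-\alpha(k-1+z)+b$, so it suffices to prove
\begin{equation}\label{eq:goal}
b\ge\alpha(k+z)-1 .
\end{equation}
We may assume $z>0$. Let $z_1=\sum_{f\ni u,v}x_f$, and let $q$ be the sum of $x_fx_g$ over the pairs of disjoint options with $u\in f$ and $v\in g$.

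\begin{lemma}\label{lem:rank}
We have $z_1+q\ge z^2/R_k$, where $R_k=2k^{k-1}$.
\end{lemma}

The proof combines the rank method for Bollob\'as-type inequalities (see \cite{Alon}) with the random ordering argument for the Caro--Wei bound (see \cite{AS}).

\begin{proof}
Let $\Omega$ be the set of pairs $s=(f_s,g_s)$ counted in $q$ for which $\mu_s=\PP(f_s,g_s\in M)$ is positive, and let $z_2=\mu(\Omega)$. The earlier options of $M$ cover both $u$ and $v$ with probability $z_1+z_2$, so $z\le z_1+z_2\le1$. Identify items and agents with distinct real numbers, and write $i(f)$ for the agent of $f$. Define
\[
T(s,s')=\big(i(f_s)-i(g_{s'})\big)\prod_{a}\prod_{a'}(a-a'),
\]
where $a$ ranges over the items of $f_s$ other than $u$, and $a'$ over the items of $g_{s'}$ other than $v$. Then $T(s,s')\ne0$ exactly when $f_s\cap g_{s'}=\emptyset$. This polynomial has degree one in $i(f_s)$ and degree $k-1$ in each of the $k-1$ variables $a$. Hence $T$ has rank at most $R_k$.

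Let $\Omega_s=\{s':T(s,s')\neq0\}$, which contains $s$. Give each $s$ an independent exponential clock of rate $\mu_s$, and select $s$ if its clock is the first in $\Omega_s$. The selected indices, sorted by clock, form a triangular submatrix with nonzero diagonal. Taking expectations gives $\sum_s\mu_s/\mu(\Omega_s)\le R_k$. Both marginals of $\mu$ are bounded by $x$, so by Cauchy--Schwarz, $q\ge\sum_s\mu_s\mu(\Omega_s)\ge z_2^2/R_k$. Finally, $z_1+z_2^2/R_k\ge(z_1+z_2)^2/R_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}\ref{fixed-a}]
Let $c=\exp(-2k(4k+1))$, $\eta_k=c/(4R_k(k+1))$ and $\alpha=1/(k+1-\eta_k)$. Fix a pair $(f,g)$ counted in $q$, and let $S$ be its set of $2k$ items. For each other agent $i$ arriving before $e$, let $\pi_i$ be the probability that she attempts an option meeting $S$.

Assign each such option of $i$ to one of its items in $S$, and let $m_a$ be the $x$-mass assigned to $a$. When $i$ arrives, the load of $a$ is at most $1-m_a$. So an option assigned to $a$ is free with probability at least $1-\alpha(k-m_a)=\alpha(1-\eta_k+m_a)$. By concavity, $\sum_am_a\le1$ and $\eta_k\le1/(4k)$,
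\[
\pi_i\le\sum_{a\in S}\frac{m_a}{1-\eta_k+m_a}\le\frac1{1-\eta_k+1/(2k)}\le\frac{4k}{4k+1}.
\]
Also $\sum_i\pi_i\le2k$. As $1-\pi\ge\exp(-\pi/(1-\pi))$, we get $\prod_i(1-\pi_i)\ge c$. Since $y_f,y_g\ge\alpha$, both $f$ and $g$ are accepted with probability at least $\alpha^2cx_fx_g$. These events are disjoint for different pairs, so Lemma \ref{lem:rank} gives
\[
b\ge\alpha z_1+\alpha^2cq\ge\alpha^2cz^2/R_k .
\]
The right side of \eqref{eq:goal} equals $\alpha(z-1+\eta_k)$. It is negative if $z\le1/2$. Otherwise it is at most $\alpha\eta_k\le\alpha^2c/(4R_k)\le b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}\ref{fixed-b}]
Let $\alpha=0.336$ and $\rho=\alpha/(1-\alpha)$. Fix an item $a\ne u$. At any time up to the arrival of $e$, and with the loads at that time, let
\[
d=\PP(u\text{ is taken and }a\text{ is free}),\qquad s=1-\alpha-\alpha\ell_a,
\]
and let $L\le1$ be the $x$-mass of the past options that contain $u$ but not $a$. We claim that
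\begin{equation}\label{eq:d}
d/s\ge1-\exp(-\rho L)\ge(1-\exp(-\rho))L .
\end{equation}
Suppose the next agent has mass $m$ on options containing $a$, and mass $n$ on options containing $u$ but not $a$. Options of the first kind have $y\le\alpha/s$ by the union bound, so they decrease $d$ by at most $\alpha md/s$. An option $f$ of the second kind, with items $u$ and $a'$, increases $d$ by
\[
x_fy_f\,\PP(u,a',a\text{ are free})\ge x_f\,\frac{\alpha\,(1-\alpha\ell_{a'}-\alpha\ell_a-d)^+}{1-\alpha\ell_{a'}}\ge x_f\,\rho\,(s-d)^+ .
\]
Since $s$ becomes $s-\alpha m$, the ratio $d/s$ grows by at least $\rho n(1-d/s)^+$. Thus $(1-d/s)^+$ is multiplied by at most $\exp(-\rho n)$, which proves \eqref{eq:d}.

Now let $g$ be an option earlier than $e$ with items $v$ and $a\ne u$, and evaluate $d,s,L,\ell_a$ at its arrival. We have $y_g\ge\alpha/(1-\alpha\ell_a)$ and $s/(1-\alpha\ell_a)\ge1-\rho$. The probability that $g$ is accepted while $u$ is already taken is therefore at least
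\[
x_gy_g(d-b)^+\ge x_g(cL-\rho b),\qquad\text{where }c=\alpha(1-\rho)(1-\exp(-\rho))>0.0659 .
\]
The same holds with $u$ and $v$ exchanged. These events are disjoint, the masses $x_g$ sum to at most two, and each pair counted in $q$ contributes to $x_gL$ for its later member $g$. Hence $b\ge\alpha z_1+cq-2\rho b$. Using Lemma \ref{lem:rank}, $R_2=4$ and $1+2\rho<2.02$, we conclude that
\[
b\ge\frac{cz^2}{4(1+2\rho)}\ge0.008z^2\ge0.008-0.336(1-z)=\alpha(2+z)-1.\qedhere
\]
\end{proof}

\section{The Compression Approach}\label{sec:compression}

The gain $\eta_k$ vanishes as $k$ grows. To see what a uniform gain requires, we revisit the geometry behind the hard instance of \cite{MMZ}. The items are the points of an affine plane of order $k$, and the bundles are its lines. Suppose that the optimum picks a direction, depending on all the types, and gives its $k$ parallel lines to $k$ agents. If the direction is uniform, two independent proposals almost always cross. The algorithm of Section \ref{sec:fixed} then serves about one agent, while the prophet serves $k$.

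However, a line is described by $O(\log k)$ bits. Since types are independent, the event that the optimum uses a given line says little about most of them. After selling that line, an algorithm can therefore propose from the optimum {\it conditioned on using it}, and these proposals are parallel to the line sold. This argument tolerates descriptions with a small multiple of $k\log k$ bits that omit a small fraction of the bundle, which is what Theorem \ref{thm:compression} provides.

To prove the theorem, we reveal a few random points of $f$, as in the pinning lemma \cite{Montanari,RT}. Few pairs of points then remain strongly negatively correlated. But $g$ usually meets $f$ exactly once, so the undetermined points of $g$ must be negatively correlated. This places most of $g$ in a small set that can be computed from a sample, in the spirit of the container method \cite{KW}.

\begin{proof}[Proof of Theorem \ref{thm:compression}]
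Fix a small $\eps$, and set $\beta=\eps^{1/2}$, $\eta=\eps^{1/4}$ and $\tau=1/\ln K$. Constants in $O(\cdot)$ are absolute unless marked, and $o(1)$ refers to $K\to\infty$ with $\eps$ fixed.

\medskip\noindent{\it Removing rare points.}
Let $m_u=\PP(u\in f)$. Then $\sum_um_u=K$, and $\sum_um_u^2=\EE|f\cap g|$ lies in $[1-\eps,1+\eps]$. It follows that $\EE\big||f\cap g|-1\big|\le3\eps$ and $\sum_um_u((1+\eps)/K-m_u)\le2\eps$. So the set $V=\{u:m_u\ge1/(2K)\}$ satisfies
\[
|V|\le2K^2,\qquad\sum_{u\notin V}m_u\le4\eps K,\qquad\sum_{u\notin V}m_u^2\le2\eps .
\]
We replace $f$ and $g$ by their intersections with $V$, which removes at most $4\eps K$ points of $f$ in expectation. Now $X=|f\cap g|$ satisfies $\EE|X-1|\le5\eps$.

\medskip\noindent{\it Pinning.}
Given $f$, let $U_1,U_2,\ldots$ be independent samples, independent also of $g$. Each equals any given point of $f$ with probability $1/K$, and a symbol $*$ with the remaining probability. The entropies $h_t=H(U_{t+1}\mid U_1,\ldots,U_t)$ lie in $[0,3\ln K]$. By exchangeability, $h_t-h_{t+1}$ is the mutual information of $U_{t+1}$ and $U_{t+2}$ given $U_1,\ldots,U_t$. We can thus fix $t\in[\beta K,3\beta K]$ for which this information is at most $3\ln K/(\beta K)$. Put
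\[
D=(U_1,\ldots,U_t),\qquad p(u)=\PP(u\in f\mid D),\qquad J(u,v)=\PP(u,v\in f\mid D).
\]
Given $D$, the pair $(U_{t+1},U_{t+2})$ equals $(u,v)$ with probability $J(u,v)/K^2$. By \eqref{eq:psi},
\begin{equation}\label{eq:pin}
\EE\sum_{u,v\in V}\big(p(u)p(v)/2-J(u,v)\big)^+\le3K\ln K/\beta .
\end{equation}

\noindent{\it Regular points.}
For $G\subseteq V$, write $p(G)=\sum_{u\in G}p(u)$. Call $v\in G$ {\it regular} for $(D,G)$ if
\[
p(G)\ge1/2\qquad\text{and}\qquad\sum_{u\in G\setminus\{v\}}J(u,v)\le p(v)/16 .
\]
We claim that
\begin{equation}\label{eq:regular}
\EE\sum_{v\in g}p(v)\,\one\{v\text{ is not regular for }(D,g)\}=O(\beta).
\end{equation}
Note that $p(g)=\EE(X\mid D,g)$. There are three contributions.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item If $p(g)<1/2$, then $p(g)\le|1-p(g)|$. This case contributes at most $5\eps$.
\item The event that $g$ contains a point of $D$ has probability at most $t\,\EE(X)/K=O(\beta)$. It contributes at most $5\eps+O(\beta)$.
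\item When $g$ misses $D$, the points that violate the second condition contribute at most
\[
16\,\EE\big(X(X-1)\one\{g\text{ misses }D\}\big)=16\,\EE\big(X(X-1)(1-X/K)^t\big)\le80\eps/\beta,
\]
because $X\exp(-\beta X)\le1/\beta$.
\end{enumerate}
This proves \eqref{eq:regular}.

\medskip\noindent{\it A sparse kernel.}
Let $\PP_v$ and $\EE_v$ refer to the law of $D$ given $v\in f$. Its density with respect to the law of $D$ is $p(v)/m_v$. For $u,v\in V$ and $G\ni v$, define the deterministic numbers
\begin{gather*}
\kappa(u,v)=\EE_v\Big(\one\{p(v)\le\tau\}\big(p(u)/2-J(u,v)/p(v)\big)^+\Big),\\
a_v=\PP_v(p(v)\le\tau),\qquad b_v(G)=\PP_v(v\text{ is not regular for }(D,G)).
\end{gather*}
Since $m_v\ge1/(2K)$, the definition of $\kappa$ and the bounds \eqref{eq:pin} and \eqref{eq:regular} give
\begin{equation}\label{eq:kernel}
\kappa(u,v)\le\frac{\tau m_u}{2m_v}\le2\tau,\qquad\sum_{u,v}\kappa(u,v)\le\frac{6K^2\ln K}{\beta},\qquad\EE\sum_{v\in f}b_v(f)=O(\beta K).
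\end{equation}
In the last bound we used that $f$ and $g$ have the same law. If $v$ is regular for $(D,G)$ and $p(v)\le\tau\le1/8$, then the sum of $p(u)/2-J(u,v)/p(v)$ over $u\in G\setminus\{v\}$ is at least $3/16-1/16$. Therefore
\begin{equation}\label{eq:score}
\sum_{u\in G}\kappa(u,v)\ge\big(a_v-b_v(G)\big)/8\qquad\text{whenever }v\in G.
\end{equation}

\noindent{\it Containers.}
Set $\kappa(*,v)=0$, and let
\[
W(D)=\{v\in V:p(v)>\tau\}\cup\Big\{v\in V:\sum_{s\le t}\kappa(U_s,v)\ge\beta\eta/16\Big\}.
\]
The first set has at most $K\ln K$ points. Since $\PP(U_s=u)\le2/K^2$, by \eqref{eq:kernel} the second has expected size $O_\eps(K\ln K)$. Hence $|W(D)|\le K\ln^2K$ with probability $1-o(1)$. We now bound the expected number of points $v\in f\setminus W(D)$.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item Points with $a_v\le2\eta$ contribute at most $\sum_v2\eta m_v\le2\eta K$, because of the first set.
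\item Points with $b_v(f)>\eta$ contribute $O(\beta K/\eta)=O(\eta K)$, by \eqref{eq:kernel}.
\item Every other point satisfies $\sum_{u\in f}\kappa(u,v)\ge\eta/8$, by \eqref{eq:score}. Given $f$, the sum $\sum_s\kappa(U_s,v)$ has mean $\mu\ge\beta\eta/8$ and variance at most $2\tau\mu$. By Chebyshev's inequality, $v$ is missed with probability at most $8\tau/\mu=o(1)$.
\end{enumerate}
Let $\mathcal C$ consist of all subsets of size at most $K$ of those sets $W(D)$ that have at most $K\ln^2K$ points. Then
\[
|\mathcal C|\le(2K^2+1)^{3\beta K}(3\ln^2K)^K=K^{(6\beta+o(1))K}.
\]
Let $\core(f)$ be a largest member of $\mathcal C$ contained in $f$. Counting also the rare points, it omits $(O(\eta)+o(1))K$ points in expectation. The theorem follows by taking $\eps$ small and then $K$ large.
\end{proof}

\section{Guarantees for Large Bundles: Proof of Theorem \ref{thm:main}}\label{sec:large}

In this section $\eps$ is a sufficiently small absolute constant, and $K=k+1$ is sufficiently large in terms of $\eps$. Let $\nu_e=x_e/K$, and let $N(e)$ be the set of options that meet $e$, including $e$. By \eqref{eq:x}, $\nu(N(e))\le1$.

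A {\it cluster} is a nonempty set $Q$ of options, contained in $N(h)$ for some option $h$, such that $\nu(Q\cap N(f))\ge1-\eps$ for every $f\in Q$. Every cluster satisfies
\begin{equation}\label{eq:cluster}
1-\eps\le\nu(Q)\le1,\qquad|M\cap Q|\le K,\qquad\nu(N(f)\setminus Q)\le\eps\ \text{ for }f\in Q .
\end{equation}
We design one algorithm that gains inside clusters and another that gains away from them, and then mix the two. The first lemma makes the conditioning argument of Section \ref{sec:compression} precise.

\begin{lemma}\label{lem:rates}
For every cluster $Q$ there are numbers $r(f,g)\ge0$, for $f,g\in Q$, that do not depend on the arrival order, vanish unless $f\cap g=\emptyset$, and satisfy the following:
\begin{enumerate}[itemsep=0pt,label=\normalfont(\alph*)]
\item $\sum_{g\in Q\cap E_{j,\theta}}r(f,g)\le\PP(\theta_j=\theta)$ for all $f$, $j$ and $\theta$.\label{r-a}
\item $\sum_{f\in Q}\nu_fr(f,g)\le\nu_g$ for all $g$.\label{r-b}
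\item For every order, the set $Q^*=\{f\in Q:\sum_{g\text{ later than }f}r(f,g)\ge1/40\}$ has $\nu(Q^*)\ge1/40$.\label{r-c}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=0.001$. An option drawn from $Q$ with law $\nu/\nu(Q)$ satisfies the hypotheses of Theorem \ref{thm:compression} with parameter $2\eps$. We obtain a map $\core$ with at most $K^{\gamma K}$ values and $\sum_{f\in Q}\nu_f|f\setminus\core(f)|\le\gamma K$.

Draw the types and compute $M$. Let $F$ equal each member of $M\cap Q$ with probability $1/K$, and leave it undefined with the remaining probability. Thus $\PP(F=f)=\nu_f$. For a value $S$ of the core, let $\pi_S=\PP(\core(F)=S)$, and let $\PP_S$ denote conditioning on this event. Call $(j,\theta)$, and each option in $E_{j,\theta}$, {\it admissible for $S$} if $\PP_S(\theta_j=\theta)\le K\,\PP(\theta_j=\theta)$. For $f$ with core $S$, put
\[
r_0(f,g)=\PP_S(g\in M\setminus\{F\})/K .
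\]
Set $r(f,g)=r_0(f,g)$ if $g$ is admissible for $S$ and disjoint from $f$, and $r(f,g)=0$ otherwise. Part \ref{r-a} holds by admissibility, since $M$ contains at most one option of $j$, and only one of her realized type. Part \ref{r-b} holds since $\sum_S\pi_S\PP_S(g\in M)\le x_g$.

For \ref{r-c}, give each pair $(f,g)\in Q\times Q$ the mass $\nu_fr_0(f,g)$. We make three estimates.
\begin{enumerate}[label=(\roman*)]
\item {\it Pairs with $g$ later than $f$ have mass at least $0.06$.} Let $KY$ be the number of members of $M\cap Q$ later than $F$, with $Y=0$ if $F$ is undefined. Then $Y\le1$. Since $\EE|M\cap Q|\ge(1-\eps)K$, Jensen's inequality gives
\[
\EE(Y)=K^{-2}\,\EE\binom{|M\cap Q|}{2}\ge0.49 .
\]
Given $S$, let $f$ be an independent copy of $F$ under $\PP_S$, and let $\varphi(F)$ be the conditional probability that $f$ is not later than $F$. As $\varphi$ is the distribution function of the arrival time of $F$, we have $\PP_S(\varphi(F)<1/4)\le1/4$. The mass in question is at least $\sum_S\pi_S\EE_S(Y\varphi(F))\ge(0.49-1/4)/4=0.06$.

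\item {\it Intersecting pairs have mass at most $\gamma$.} Under $\PP_S$, the members of $M\setminus\{F\}$ are pairwise disjoint and avoid $S$. So at most $|f\setminus S|$ of them meet $f$.

\item {\it Pairs with $g$ inadmissible have mass at most $2\gamma$.} The relative entropy of the type profile under $\PP_S$, with respect to its prior, is at most $\ln(1/\pi_S)$. The prior is a product, so the relative entropies of the individual types sum to at most the same amount. By \eqref{eq:psi}, under $\PP_S$ the expected number of agents with an inadmissible type is at most $\ln(1/\pi_S)/(\ln K-1)$. The mass in question is therefore at most
\[
\frac{\sum_S\pi_S\ln(1/\pi_S)}{K(\ln K-1)}\le\frac{\gamma K\ln K+1}{K(\ln K-1)}\le2\gamma .
\]
\end{enumerate}
Let $r_f$ be the sum of $r(f,g)$ over $g$ later than $f$. We have shown that $\sum_f\nu_fr_f\ge1/20$. By \eqref{eq:cluster} we have $r_f\le1$, so $1/20\le1/40+\nu(Q^*)$.
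\end{proof}

\begin{lemma}\label{lem:clusters}
For every family of clusters, no two of which share an option, there is an online algorithm whose output $I$ lies in their union, and satisfies $\PP(e\in I)\le800\nu_e$ for every option $e$ and $\EE|I\cap Q|\ge1.022$ for every $Q$ in the family.
\end{lemma}

\begin{proof}
Let $C=400$. An arriving agent $j$ of type $\theta$ makes the following independent draws.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item She makes at most one {\it call}. Each $f\in E_{j,\theta}$ that lies in one of the sets $Q^*$ is chosen with probability $C\nu_f/\PP(\theta_j=\theta)$. These probabilities sum to at most $C/K$. Membership in $Q^*$ depends only on which agents have not yet arrived, so it can be decided online.
\item For every earlier call $f$, she makes at most one {\it response}. Each $g\in E_{j,\theta}$ in the cluster of $f$ is chosen with probability $r(f,g)/\PP(\theta_j=\theta)$. This is possible by Lemma \ref{lem:rates}\ref{r-a}.
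\end{enumerate}
The {\it leader} of $Q$ is the first call in $Q$, and its {\it follower} is the first response to the leader. The algorithm accepts each leader and each follower, provided that it is disjoint from the options already accepted.

For the analysis, let each agent draw a response to every possible call, so that the draws of different agents are independent. A cluster has a leader with probability at least $1-\exp(-C/40)$. Given the leader, it has a follower with probability at least $1-\exp(-1/40)$. The expected number of leaders and followers in $Q$ thus exceeds $1.024$.

An option is {\it live} if it is a call, or a response to a call that was made. By Lemma \ref{lem:rates}\ref{r-b}, $e$ is live with probability at most $2C\nu_e$, which proves the first bound.

It remains to count rejections. A {\it chain} in $Q$ is a call $f\in Q$, possibly together with a response $g$ to it. The probabilities of all chains in $Q$ sum to at most $2C$. Condition on the occurrence of one chain, and let $e$ be its last option. If $e$ is a rejected leader or follower, then it meets a live option of another cluster. This requires one of three events.
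\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item The agent of $g$ also makes a call. This has probability at most $C/K$.
\item An agent of the chain responds to a call from an agent outside the chain. By Lemma \ref{lem:rates}\ref{r-b} and \eqref{eq:x}, this has probability at most $2C/K$.
\item An option of $N(e)\setminus Q$ is made live by agents outside the chain alone. By independence and \eqref{eq:cluster}, this has probability at most $2C\eps$.
\end{enumerate}
So the expected number of rejections in $Q$ is at most $2C(3C/K+2C\eps)\le0.002$.
\end{proof}

For the second algorithm, fix the constants
\[
\xi=\eps/800,\qquad\delta_0=\xi/250,\qquad\Lambda=\max\{1/\delta_0,\,36/\eps^2\},
\]
and assume $K\ge\Lambda$. The {\it hard-core distribution} on a set $H$ of options gives each set $I\subseteq H$ of pairwise disjoint options a probability proportional to $\prod_{e\in I}\Lambda\nu_e$. We implement it by the simulate-then-replace method of Aminian, Niazadeh and Nuti \cite{ANN}.

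\begin{lemma}\label{lem:hardcore}
For every $H$, some online algorithm outputs a set with the hard-core distribution on $H$.
\end{lemma}

\begin{proof}
Start from a simulated sample $I$, independent of the types. When agent $i$ arrives, delete her option from $I$, if any. Let $p_e$ be the hard-core probability that $i$ holds $e$, given the options of the other agents. Then $p_e\le\Lambda\nu_e\le x_e$. If her type is $\theta$, give her $e\in E_{i,\theta}$ with probability $p_e/\PP(\theta_i=\theta)$, and add it to $I$. This is possible by \eqref{eq:x}. Her type is independent of the previous state, so the update preserves the law of $I$. At the end, $I$ consists of the actual assignments.
\end{proof}

Define the {\it score} of an option $f$ under a random set $I$ as
\[
\sigma_I(f)=(0.01-\delta_0)\,\frac{\PP(f\in I)}{\nu_f}+0.99\,\EE|I\cap N(f)| .
\]
Lower bounds on such expressions are known in graph coloring as local occupancy conditions \cite{MR,DKPS}. What matters here is that the two coefficients sum to less than one.

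\begin{lemma}\label{lem:score}
For every set $H$ of options, some online algorithm outputs $I\subseteq H$ with $\sigma_I(f)\ge1$ for all $f\in H$.
\end{lemma}

\begin{proof}
Call $f\in H$ {\it dense} if $H\cap N(f)$ contains a cluster, and {\it sparse} otherwise. Let $I_1$ have the hard-core distribution on $H$. We claim that
\begin{equation}\label{eq:I1}
\sigma_{I_1}(f)\ge1-2\delta_0\ \text{ for all }f\in H,\qquad\sigma_{I_1}(f)\ge1+2\xi\ \text{ for sparse }f .
\end{equation}
Condition on $I_1\setminus N(f)$. Let $U$ be the set of options in $H\cap N(f)$ that are disjoint from all its members, and let $u=\nu(U)\le1$. Then $f\in U$, and $I_1\cap N(f)$ has the hard-core distribution on $U$. Its normalizing constant is $1+\Lambda u+Z$, where $Z$ accounts for the sets of at least two options. The conditional score is thus at least
\[
\frac{(0.01-\delta_0)\Lambda+0.99\Lambda u+1.98Z}{1+\Lambda u+Z}.
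\]
This is an average of two numbers, with weights $1+\Lambda u$ and $Z$. The second number is $1.98$. The first is at least $(0.01-\delta_0+0.99u)/(u+\delta_0)$, which decreases in $u$. At $u=1$ this bound is at least $1-2\delta_0$, and at $u=1-\eps/3$ it is at least $1+\eps/300-2\delta_0\ge1+2\xi$.

It remains to treat a sparse $f$ with $u>1-\eps/3$. Suppose that the sum of $\nu_g\nu_{g'}$ over ordered disjoint pairs in $U$ were at most $\eps^2/9$. By Markov's inequality, $Q=\{g\in U:\nu(U\setminus N(g))\le\eps/3\}$ would satisfy $\nu(U\setminus Q)\le\eps/3$. Then $Q$ would be a cluster in $H\cap N(f)$, a contradiction. Hence $Z\ge\Lambda^2\eps^2/18\ge1+\Lambda$, and the average exceeds $1.4$. This proves \eqref{eq:I1}.

Next take a maximal family of clusters in $H$, no two sharing an option, and let $I_2$ be the output given by Lemma \ref{lem:clusters}. If $f$ is dense, take a cluster $Q'\subseteq H\cap N(f)$. By maximality, it shares an option $g$ with some $Q$ in the family. Both clusters have mass at least $1-\eps$ inside $N(g)$, so $\nu(Q\cap Q')\ge1-2\eps$ and $\nu(Q\setminus N(f))\le2\eps$. Therefore
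\[
\sigma_{I_2}(f)\ge0.99\,(1.022-1600\eps)\ge1.009 .
\]
Run the algorithm for $I_2$ with probability $\xi$, and the one for $I_1$ otherwise. A sparse option has score at least $(1-\xi)(1+2\xi)\ge1$. A dense option has score at least $(1-\xi)(1-2\delta_0)+1.009\xi\ge1-2\delta_0+0.009\xi\ge1$.
\end{proof}

The weights enter only through the choice of $H$. We obtain it from a quadratic potential; a related potential is used to compute prices in \cite{MNV}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $k\ge k_0$, where the absolute constant $k_0$ is large enough for the preceding lemmas. Let $a=0.01-\delta_0$ and $b=0.99$. Choose $z\ge0$ maximizing
\[
\sum_fw_fz_f-\frac a2\sum_f\frac{z_f^2}{\nu_f}-\frac b2\sum_f\sum_{g\in N(f)}z_fz_g .
\]
A maximizer exists, because the function tends to $-\infty$ as $z$ grows in the nonnegative orthant. The first-order conditions give
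\[
w_f\le a\,z_f/\nu_f+b\sum_{g\in N(f)}z_g,
\]
with equality on $H=\{f:z_f>0\}$. Multiplying by $\nu_f$, summing, and using $\nu(N(g))\le1$, we get
\[
\EE(\OPT)/K=\sum_f\nu_fw_f\le(1-\delta_0)\sum_fz_f .
\]
Run the algorithm of Lemma \ref{lem:score} on $H$. By the equalities on $H$ and the symmetry of the relation $g\in N(f)$, its expected weight is
\[
\sum_{f\in H}w_f\,\PP(f\in I)=\sum_{f\in H}z_f\,\sigma_I(f)\ge\sum_fz_f\ge\frac{1+\delta_0}{k+1}\,\EE(\OPT).
\]
For $2\le k<k_0$ we use Theorem \ref{thm:fixed}\ref{fixed-a}. The theorem follows with $\delta$ equal to the minimum of $\delta_0$ and the finitely many numbers $\eta_k/(k+1)$ with $2\le k<k_0$.
\end{proof}

\end{document}
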